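\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\GF}{\mathrm{GF}(2)}
\newcommand{\lt}{\mathsf{t}}
\newcommand{\lf}{\mathsf{f}}

\begin{document}

\title{A Sharp Lower Bound for Dominance between\\ Deterministic Information Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oracle that sends deterministic public signals can dominate another without knowing everything the other knows. We determine how many atoms this requires. If the players have $r$ common knowledge components and the partition $F_1$ dominates $F_2$, then $|F_1|+|F_1\wedge F_2|\geq 2(|F_2|-r+1)$. Apart from the trivial bound on the size of the meet, nothing else restricts these four numbers. With a unique component, a dominating oracle with $d$ extra atoms shares all but at most $2d$ of the other oracle's atoms, and this is also sharp. Deciding dominance is coNP-complete, but with a unique component it takes time $4^d$ times a polynomial.
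\end{abstract}

\noindent\emph{JEL} classification: C72, D82, D83.

\section{Introduction}

Suppose that a rating agency is to be replaced by a competitor that classifies borrowers in a different way. Investors combine public ratings with their own research, so two announcements about different events can leave every investor with the same knowledge. The competitor might therefore reproduce the effect of everything the incumbent could say, although it cannot recognize any of the incumbent's categories. How detailed must its own classification be? And if it has only a few more categories than the incumbent, how different can the two classifications be?

We study these questions in the model of \citet{LLW}, henceforth LLW. Players hold fixed private partitions of a finite state space. An \emph{oracle} holds another partition and publicly announces a deterministic function of it. Oracle~1 \emph{dominates} Oracle~2 if each strategy of Oracle~2 has a counterpart of Oracle~1 that gives the same equilibrium outcomes in all games. LLW show that dominance does not force $F_1$, the partition of Oracle~1, to refine $F_2$, even when the players have a unique common knowledge component (CKC). They also show that, with a unique CKC, dominance in both directions forces $F_1=F_2$. This leaves open how far apart the partitions can be under dominance in one direction.

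Our main result is a lower bound on the number of atoms of the dominating oracle. With a unique CKC it reads
\begin{equation}\label{eq:intro}
|F_1|-|F_2|\;\geq\;|F_2|-|F_1\wedge F_2|.
\end{equation}
The right-hand side measures the failure of refinement. It is the least number of times two atoms of $F_2$ must be merged before $F_1$ refines the result. Every such merger costs Oracle~1 an additional atom. In particular, if no nontrivial event is measurable for both oracles, dominating an oracle with $m$ atoms takes at least $2m-1$ atoms. Theorem~\ref{thm:main} gives the bound for any number of CKCs and shows that it describes exactly which sizes can occur.

The bound leads to a quantitative form of LLW's equivalence theorem. Suppose that the CKC is unique and that Oracle~1 dominates Oracle~2 with $d$ more atoms. Then all but at most $2d$ atoms of $F_2$ are also atoms of $F_1$, however large the state space is, and the constant $2$ is optimal (Theorem~\ref{thm:stability}). The case $d=0$ contains the theorem of LLW.

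Finally, LLW reduce dominance to one test for each binary strategy of Oracle~2, and there are exponentially many of these. We show that deciding dominance is coNP-complete, even with two players and a unique CKC (Theorem~\ref{thm:hard}). Our lower bound limits the difficulty: with a unique CKC, the running time need only be exponential in $d$ (Theorem~\ref{thm:alg}).

\subsection{Relation to literature}

The comparison of oracles builds on the comparison of experiments of \citet{Blackwell} and on common knowledge as defined by \citet{Aumann}. \citet{LLW25} also treat oracles that randomize, which we do not consider. The closest work is LLW. We use their characterization of dominance, and their Example~3 is the building block of our extremal constructions. Their paper gives no bound on the number of atoms and no complexity classification.

Mathematically, Observation~\ref{obs:tour} below says that dominance is the quotient, or strong map, relation between two graphic matroids; see \citet{Kung} and \citet{Oxley}. It is classical that a quotient has at most the rank of the original matroid, that equal ranks force equal matroids, and that a binary matroid determines its cocycle space. With a unique CKC these facts give $|F_1|\geq|F_2|$, with equality only if $F_1=F_2$. For two oracles with no nontrivial common event and $m\geq2$, they therefore give $m+1$ atoms where we obtain $2m-1$.

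\citet{Recski} describes strong maps of graphic matroids when the ranks differ by one. \citet{Borzi} studies when a quotient is induced by a linear map. Our Lemma~\ref{lem:main} applies to any rank difference and to quotients that are not induced by a linear map over $\GF$. It bounds how far they are from being so induced, and we know of no earlier form of this inequality. The reduction in Theorem~\ref{thm:hard} encodes a formula by series and parallel connections. That device is familiar from the coNP-completeness of implication between read-once formulas \citep[see][]{Strassburger}.

\section{The model}

There is a finite state space $\Omega$, a common prior with full support, and at least two players. Player $i$ has a partition $\Pi_i$ of $\Omega$, and Oracle $j\in\{1,2\}$ has a partition $F_j$. We write $|F|$ for the number of atoms of $F$, $\vee$ for the coarsest common refinement, and $\wedge$ for the finest common coarsening (the meet). The CKCs are the atoms of $\bigwedge_i\Pi_i$. An \emph{$F$-event} is a union of atoms of $F$.

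A \emph{strategy} of Oracle $j$ is a function $\tau_j$ from states to signals that is constant on the atoms of $F_j$. The strategy and the realized signal are public, so player $i$'s information becomes $\Pi_i\vee\tau_j$. A \emph{game} specifies finite action sets and payoffs that depend on the state and the action profile.

\subsection{Dominance and matching}

\begin{definition}[LLW]
Oracle~1 \emph{dominates} Oracle~2 if for each $\tau_2$ there is a $\tau_1$ such that, in every game, $\tau_1$ and $\tau_2$ give the same set of Nash equilibrium distributions over states and action profiles.
\end{definition}

Let $H$ be the graph on $\Omega$ in which two distinct states are adjacent when some player cannot distinguish them, and let $E$ be its edge set. The components of $H$ are the CKCs. Any disjoint union of paths arises as $H$ with two players, by assigning the edges of each path to them alternately. For an event $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$.

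A strategy \emph{separates} an edge if it sends different signals at the two ends. Two strategies induce the same profile $(\Pi_i\vee\tau)_i$ exactly when they separate the same edges. We say that Oracle~1 \emph{matches} $S$ if one of its strategies separates the edges of $\delta(S)$ and no others. In these terms, Theorem~1 and Corollary~1 of LLW state that
\begin{equation}\label{eq:LLW}
\text{Oracle 1 dominates Oracle 2}\iff\text{Oracle 1 matches every $F_2$-event.}
\end{equation}

Let $H_j$ be the multigraph obtained from $H$ by merging each atom of $F_j$ into one vertex. Loops and parallel edges are kept, so its edge set is still $E$. Loops and pairs of parallel edges count as cycles.

A \emph{step} is an ordered pair of states that are equal or adjacent in $H$. It \emph{crosses} $S$ if exactly one of its states is in $S$. A \emph{tour} is a cyclic sequence of steps $(x_1,y_1),\dots,(x_\ell,y_\ell)$ in which $y_t$ and $x_{t+1}$ lie in the same atom of $F_1$ for every $t$, with indices modulo $\ell$. The next observation restates Proposition~1 of LLW for binary strategies.\footnote{All proofs are in the Appendix.}

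\begin{obs}\label{obs:tour}
For an event $S$, the following are equivalent: (i) Oracle~1 matches $S$; (ii) no tour crosses $S$ exactly once; (iii) no cycle of $H_1$ has exactly one edge in $\delta(S)$. These conditions can be checked in polynomial time.
\end{obs}

\section{The size of a dominating oracle}

We start with an example in which dominance holds and refinement fails. Up to renaming states and merging two players, it is Example~3 of LLW.

\begin{example}[Three atoms replace two]\label{ex:basic}
Let $H$ be the path $\omega_1,\omega_2,\omega_3,\omega_4$, and let
\[
F_1=\{\{\omega_1,\omega_4\},\{\omega_2\},\{\omega_3\}\},\qquad
F_2=\{\{\omega_1,\omega_3\},\{\omega_2,\omega_4\}\}.
\]
Every informative strategy of Oracle~2 separates all three edges, and so does full disclosure by Oracle~1. Hence Oracle~1 dominates Oracle~2, although $F_1\wedge F_2=\{\Omega\}$.
\end{example}

Here one extra atom makes up for one distinction that Oracle~1 cannot draw. In a larger state space, with more players, one might expect the same extra atoms to make up for many distinctions at once. The next theorem rules out any such saving.

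\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $p,q,c,r$ be positive integers. There is a model with $r$ CKCs in which Oracle~1 dominates Oracle~2 and
\[
|F_1|=p,\qquad |F_2|=q,\qquad |F_1\wedge F_2|=c
\]
if and only if $c\leq\min\{p,q\}$ and
\begin{equation}\label{eq:main}
p+c\;\geq\;2(q-r+1).
\end{equation}
Whenever such a model exists, there is one with two players.
\end{theorem}

For $r=1$, inequality \eqref{eq:main} is \eqref{eq:intro}. The models that attain the bound are built from copies of Example~\ref{ex:basic}. The substance of the theorem is that no configuration of private information does better.

\subsection{Counting binary announcements}

We derive \eqref{eq:main} from an inequality in which the number of CKCs does not appear. Let $N_j$ be the number of profiles $(\Pi_i\vee\tau_j)_i$ that Oracle $j$ can induce with at most two signals. Let $N_{12}$ be the number of profiles that both oracles can induce in this way. Dominance does not give $N_{12}=N_2$, because matching a binary strategy may take more than two signals. In Example~\ref{ex:basic}, we have $N_1=4$, $N_2=2$ and $N_{12}=1$.

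\begin{proposition}\label{prop:count}
If Oracle~1 dominates Oracle~2, then $N_1N_{12}\geq N_2^2$.
\end{proposition}

The proposition rests on a lemma about graphs. Identify sets of edges with vectors over $\GF$, so that addition is symmetric difference and the inner product is $\langle a,b\rangle=|a\cap b|\bmod 2$. The \emph{cut space} of a multigraph consists of the sets $\delta(S)$, where $S$ ranges over the sets of vertices. For subspaces $\cA$ and $\cB$, let
\[
\rho(\cA,\cB)=\dim\cA-\dim(\cA\cap\cB^\perp)=\dim\cB-\dim(\cB\cap\cA^\perp)
\]
be the rank of the inner product on $\cA\times\cB$.

\begin{lemma}\label{lem:main}
Let $\cB$ be the cut space of a finite multigraph with edge set $E$. Let $\cA$ be a subspace of $\GF^E$ such that $|a\cap b|\neq1$ for all $a\in\cA$ and $b\in\cB$. Then
\[
\dim\cA+\dim\cB+\rho(\cA,\cB)\;\leq\;|E|.
\]
\end{lemma}

If all the intersections are even, this is the usual bound for orthogonal subspaces. The lemma says that when odd intersections are allowed, but not singletons, each unit of rank costs one more edge. Its proof reduces to the case in which the three terms on the left are equal. If there are too few edges, a dimension count over the vertices produces a nonempty set of edges on which the two spaces are orthogonal. We delete this set, contract it, and average the two inductive bounds. The dimension count uses the fact that an edge has only two ends, and we do not know whether the lemma holds for an arbitrary subspace $\cB$.

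\section{Few extra atoms imply nearly equal partitions}

Throughout this section the CKC is unique. Call an atom \emph{shared} if it belongs to both $F_1$ and $F_2$. Theorem~\ref{thm:main} controls the size of the meet. To count shared atoms, we also need to look inside each atom $K$ of the meet. Let $p_K$ and $q_K$ be the numbers of atoms of $F_1$ and $F_2$ contained in $K$.

\begin{proposition}\label{prop:local}
Suppose that the CKC is unique and Oracle~1 dominates Oracle~2. Then every atom $K$ of $F_1\wedge F_2$ satisfies either $p_K=q_K=1$ or $p_K\geq q_K+1$.
\end{proposition}

It is tempting to strengthen the conclusion to $p_K\geq2q_K-1$, which would give \eqref{eq:intro} by summation. The following example shows that this is false. The extra atoms required by Theorem~\ref{thm:main} may lie in a different atom of the meet.

\begin{example}[The bound is not local]\label{ex:local}
Take states $x_j,y_j,z_j$ for $j=1,\dots,m$, where $m\geq3$. Player~1 has the atoms $\{x_j,y_j\}$ and $\{z_1,\dots,z_m\}$. Player~2 has the atoms $\{x_j\}$ and $\{y_j,z_j\}$. The CKC is unique. Oracle~1 has the atom $\{x_1,\dots,x_m\}$, and its other atoms are singletons. Oracle~2 has the atoms $\{x_j,z_j\}$ and $\{y_1,\dots,y_m\}$.

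Up to complementation, an $F_2$-event has the form $\bigcup_{j\in J}\{x_j,z_j\}$. Oracle~1 matches it by sending one signal on $\{y_j:j\in J\}$, a second on $\{z_j:j\in J\}$, and a third elsewhere. Thus Oracle~1 dominates Oracle~2. Yet the atom $K=\{x_j,z_j:j\leq m\}$ of the meet has $q_K=m$ and $p_K=m+1<2m-1$.
\end{example}

Together, the global and local bounds give the following result.

\begin{theorem}\label{thm:stability}
Suppose that the CKC is unique and Oracle~1 dominates Oracle~2, and let $d=|F_1|-|F_2|$. Then $d\geq0$, at most $2d$ atoms of $F_2$ are not shared, and at most $3d$ atoms of $F_1$ are not shared. For every $d\geq0$, both bounds are attained in a model with two players.
\end{theorem}

If two oracles dominate each other, the theorem gives $d=0$ and hence $F_1=F_2$. Applied to the model restricted to a CKC, this is Theorem~2 of LLW.

\section{Deciding dominance}

We now regard dominance as a decision problem whose input lists the states and all the partitions. By \eqref{eq:LLW} and Observation~\ref{obs:tour}, it can be settled with $2^{|F_2|}$ easy tests. Unless $\mathrm{P}=\mathrm{NP}$, no criterion that can be checked in polynomial time replaces these tests, even when refinement fails at only one state.

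\begin{theorem}\label{thm:hard}
Deciding whether Oracle~1 dominates Oracle~2 is coNP-complete. This remains true with two players, a unique CKC, and partitions such that $F_1$ refines $F_2$ once one state is removed. Under the exponential time hypothesis, these instances cannot be decided in time $2^{o(|\Omega|)}$.
\end{theorem}

Shared atoms, however, can be eliminated from the problem, and our lower bounds limit the number of atoms that remain.

\begin{theorem}\label{thm:alg}
Let $L$ be the input size and $d=|F_1|-|F_2|$. With a unique CKC, dominance can be decided in time $4^{\max\{d,0\}}L^{O(1)}$. With $r$ CKCs, it can be decided in time $2^{\max\{4d+6(r-1),0\}}L^{O(1)}$.
\end{theorem}

Since $d\leq|\Omega|$, Theorem~\ref{thm:hard} shows that, under the exponential time hypothesis, $4^d$ cannot be replaced by $2^{o(d)}$. We do not claim that the constants in the exponents are optimal.

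\begin{thebibliography}{99}

\bibitem[Aumann(1976)]{Aumann}
Aumann, R.~J. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4, 1236--1239.

\bibitem[Blackwell(1951)]{Blackwell}
Blackwell, D. (1951). Comparison of experiments. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 93--102.

\bibitem[Borz\`i(2024)]{Borzi}
Borz\`i, A. (2024). Realizability of matroid quotients. arXiv:2403.03615.

\bibitem[Impagliazzo et~al.(2001)]{IPZ}
Impagliazzo, R., R.~Paturi, and F.~Zane (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 512--530.

\bibitem[Kung(1986)]{Kung}
Kung, J.~P.~S. (1986). Strong maps. In N.~White (Ed.), \emph{Theory of Matroids}. Cambridge University Press.

\bibitem[Lagziel et~al.(2025)]{LLW25}
Lagziel, D., E.~Lehrer, and T.~Wang (2025). Comparison of oracles. Working paper.

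\bibitem[Lagziel et~al.(2026)]{LLW}
Lagziel, D., E.~Lehrer, and T.~Wang (2026). Comparison of deterministic information providers. arXiv preprint, September 2026.

\bibitem[Oxley(2011)]{Oxley}
Oxley, J. (2011). \emph{Matroid Theory} (2nd ed.). Oxford University Press.

\bibitem[Recski(1987)]{Recski}
Recski, A. (1987). Elementary strong maps of graphic matroids. \emph{Graphs and Combinatorics} 3. doi:10.1007/BF01788560.

\bibitem[Stra{\ss}burger(2012)]{Strassburger}
Stra{\ss}burger, L. (2012). Extension without cut. \emph{Annals of Pure and Applied Logic} 163, 1995--2007.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Observation~\ref{obs:tour}}

\begin{proof}
Along a tour, a strategy that matches $S$ changes its signal precisely at the steps that cross $S$. A cyclic sequence of signals cannot change exactly once, so (i) implies (ii). Traversing a cycle of $H_1$ gives a tour, so (ii) implies (iii).

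Condition (iii) holds exactly when every edge of $\delta(S)$ joins two different components of $H_1-\delta(S)$, and this can be checked in polynomial time. When it holds, announcing the component is a strategy of Oracle~1 that matches $S$. So (iii) implies (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
We use induction on $|E|$, the case $E=\varnothing$ being trivial. For a nonempty $X\subseteq E$, define two pairs of subspaces of $\GF^{E\setminus X}$:
\begin{align*}
\cA'&=\{a\in\cA:a\cap X=\varnothing\}, & \cB'&=\{b\setminus X:b\in\cB\},\\
\cA''&=\{a\setminus X:a\in\cA\}, & \cB''&=\{b\in\cB:b\cap X=\varnothing\}.
\end{align*}
The spaces $\cB'$ and $\cB''$ are the cut spaces of the multigraphs obtained by deleting and by contracting $X$, respectively. If one of $a$ and $b$ avoids $X$, removing $X$ from the other does not change $a\cap b$. Hence the induction hypothesis applies to both pairs. For the same reason, $\rho(\cA',\cB')=\rho(\cA',\cB)$ and $\rho(\cA'',\cB'')=\rho(\cA,\cB'')$. We obtain
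\begin{align}
\dim\cA'+\dim\cB'+\rho(\cA',\cB)&\leq|E|-|X|,\label{eq:del}\\
\dim\cA''+\dim\cB''+\rho(\cA,\cB'')&\leq|E|-|X|.\label{eq:con}
\end{align}

\medskip\noindent\emph{Case 1: there is a nonzero $a_0\in\cA\cap\cB^\perp$.}
Choose $e\in a_0$ and let $X=\{e\}$. Then $\cA$ is the direct sum of $\cA'$ and the span of $a_0$. Hence $\dim\cA'=\dim\cA-1$ and, since $a_0\in\cB^\perp$, $\rho(\cA',\cB)=\rho(\cA,\cB)$. The set $\{e\}$ meets $a_0$ in one edge, so it is not in $\cB$. Thus $\dim\cB'=\dim\cB$, and \eqref{eq:del} is the required inequality.

\medskip\noindent\emph{Case 2: there is a nonzero $b_0\in\cB\cap\cA^\perp$.}
Choose $e\in b_0$ and let $X=\{e\}$. In the same way, $\dim\cB''=\dim\cB-1$, $\rho(\cA,\cB'')=\rho(\cA,\cB)$ and $\dim\cA''=\dim\cA$. Now \eqref{eq:con} is the required inequality.

\medskip\noindent\emph{Case 3: $\cA\cap\cB^\perp=\cB\cap\cA^\perp=\{0\}$.}
Then $\dim\cA=\dim\cB=\rho(\cA,\cB)$. Call this number $k$, and suppose for a contradiction that $|E|<3k$.

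We first find a nonempty $X\subseteq E$ such that
\begin{equation}\label{eq:orth}
|a\cap b\cap X|\text{ is even for all }a\in\cA\text{ and }b\in\cB.
\end{equation}
For a vertex $v$, let $\delta(v)\in\cB$ be the set of non-loop edges at $v$, and let
\[
W_v=\{w\in\cA^\perp:w\subseteq\delta(v)\}.
\]
We claim that $\dim W_v\geq2$ whenever $\delta(v)\neq\varnothing$. Within $\GF^{\delta(v)}$, the spaces $W_v$ and $\{a\cap\delta(v):a\in\cA\}$ are orthogonal complements of each other. If an edge $e\in\delta(v)$ belonged to no member of $W_v$, we would therefore have $\{e\}=a\cap\delta(v)$ for some $a\in\cA$, contrary to the hypothesis. So the members of $W_v$ cover $\delta(v)$. If $\dim W_v\leq1$, this forces $\delta(v)\in W_v$, and then $\delta(v)$ is a nonzero member of $\cB\cap\cA^\perp$. The claim follows.

The sets $\delta(v)$ span $\cB$, so at least $k$ vertices have $\delta(v)\neq\varnothing$. Consequently,
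\[
\sum_v\dim W_v\;\geq\;2k\;>\;|E|-k\;=\;\dim\cA^\perp.
\]
Hence there are $w_v\in W_v$, not all zero, with $\sum_vw_v=0$. Let $X=\bigcup_vw_v$. An edge of $X$ lies in $w_v$ for a positive even number of vertices $v$, and each such vertex is one of its ends. It thus lies in $w_v$ for both of its ends. This shows that $X\cap\delta(v)=w_v\in\cA^\perp$ for every $v$. So \eqref{eq:orth} holds for $b=\delta(v)$, and by linearity for every $b\in\cB$.

Let $\alpha=\dim\{a\cap X:a\in\cA\}$ and $\beta=\dim\{b\cap X:b\in\cB\}$. By \eqref{eq:orth}, these two subspaces of $\GF^X$ are orthogonal, so $\alpha+\beta\leq|X|$.

Again by \eqref{eq:orth}, a member of $\cB$ that is contained in $X$ lies in $\cA^\perp$, and is therefore zero. Hence $\dim\cB'=k$. We also have $\dim\cA'=k-\alpha$, and $\rho(\cA',\cB)=k-\alpha$ because $\cA'\cap\cB^\perp=\{0\}$. Symmetrically, $\dim\cA''=k$ and $\dim\cB''=\rho(\cA,\cB'')=k-\beta$. Inequalities \eqref{eq:del} and \eqref{eq:con} become
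\[
3k-2\alpha\leq|E|-|X|,\qquad 3k-2\beta\leq|E|-|X|.
\]
Their average gives $3k\leq|E|-|X|+\alpha+\beta\leq|E|$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
Let $\cB_j=\{\delta(S):S\text{ is an }F_j\text{-event}\}$, which is the cut space of $H_j$. Profiles correspond one-to-one to sets of separated edges, so $N_j=|\cB_j|$ and $N_{12}=|\cB_1\cap\cB_2|$.

We verify the hypothesis of Lemma~\ref{lem:main} for $\cA=\cB_1^\perp$ and $\cB=\cB_2$. Suppose that $a\cap\delta(S)=\{e\}$ for some $a\in\cA$ and some $F_2$-event $S$. By \eqref{eq:LLW}, some strategy $\tau_1$ matches $S$. Fix an end $x$ of $e$, and let $S'=\{\omega:\tau_1(\omega)=\tau_1(x)\}$. This is an $F_1$-event, and $e\in\delta(S')\subseteq\delta(S)$. Thus $a\cap\delta(S')=\{e\}$, which contradicts $a\in\cB_1^\perp$.

Since $\cA^\perp=\cB_1$, the lemma gives
\[
\bigl(|E|-\dim\cB_1\bigr)+\dim\cB_2+\bigl(\dim\cB_2-\dim(\cB_1\cap\cB_2)\bigr)\leq|E|.
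\]
That is,
\begin{equation}\label{eq:dims}
\dim\cB_1+\dim(\cB_1\cap\cB_2)\geq2\dim\cB_2,
\end{equation}
which is the claimed inequality after taking logarithms to base $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Necessity.} The meet coarsens both partitions, so $c\leq\min\{p,q\}$. Let $V_j$ be the space of $F_j$-events under symmetric difference. The spaces $V_1$, $V_2$ and $V_1\cap V_2$ have dimensions $p$, $q$ and $c$, so $\dim(V_1+V_2)=p+q-c$.

The map $\delta$ is linear and sends $V_j$ onto $\cB_j$. Its kernel consists of the unions of CKCs, so it has dimension $r$ and contains $\Omega\in V_1$. Therefore
\[
\dim\cB_1\leq p-1,\qquad\dim\cB_2\geq q-r,\qquad\dim(\cB_1+\cB_2)\geq p+q-c-r.
\]
Inequality \eqref{eq:dims} is equivalent to $\dim(\cB_1+\cB_2)+\dim\cB_2\leq2\dim\cB_1$. Hence $p+2q-c-2r\leq2p-2$, which is \eqref{eq:main}.

\medskip\noindent\emph{Sufficiency.} We build a model in which $H$ consists of one path and some isolated states, so two players suffice. Start from a single state, with $(p,q,c,r)=(1,1,1,1)$. In each of the following operations, $\omega$ is the current last state of the path.
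\begin{enumerate}
\item[(a)] Extend the path by three states $x,y,z$, in this order. In $F_1$, make $\{x\}$ and $\{y\}$ new atoms and add $z$ to the atom of $\omega$. In $F_2$, make $\{x,z\}$ a new atom and add $y$ to the atom of $\omega$.
\item[(b)] Extend the path by one state that forms a new atom of both partitions.
\item[(c)] Extend the path by one state that forms a new atom of $F_1$ and joins the $F_2$-atom of $\omega$.
\item[(d)] Add an isolated state that joins the $F_1$-atom of $\omega$ and forms a new atom of $F_2$.
\item[(e)] Add an isolated state that joins the atom of $\omega$ in both partitions.
\end{enumerate}
These operations increase $(p,q,c,r)$ by
\[
(2,1,0,0),\quad(1,1,1,0),\quad(1,0,0,0),\quad(0,1,0,1),\quad(0,0,0,1),
\]
respectively.

In $H_1$, operation (a) attaches a triangle at one existing vertex, operations (b) and (c) attach a pendant edge, and the other two change nothing. The only cycles of $H_1$ are thus the triangles. The three edges of a triangle join the same two atoms of $F_2$. So for any $F_2$-event $S$, either all or none of them lie in $\delta(S)$. By Observation~\ref{obs:tour} and \eqref{eq:LLW}, Oracle~1 dominates Oracle~2 after any sequence of operations.

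Given $(p,q,c,r)$ that satisfies the two conditions, let $s=\min\{r-1,q-c\}$ and $t=q-c-s$. Both are nonnegative. Also $p-c-2t\geq0$: this follows from $c\leq p$ if $t=0$, and otherwise $t=q-c-r+1$ and it is \eqref{eq:main}. Apply the five operations
\[
t,\qquad c-1,\qquad p-c-2t,\qquad s,\qquad r-1-s
\]
times, respectively. The resulting model has the required parameters.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
The statement is immediate if $q_K=1$. Let $m=q_K\geq2$, and suppose that $p_K\leq m$. Let $V$ be the space of functions $K\to\GF$ that are constant on the atoms of $F_1$. Its dimension is $p_K$.

Call a pair $\ell=\{x,y\}$ of distinct states of $K$ a \emph{link} if $x$ and $y$ are joined by a path of $H$ with no interior state in $K$. Since $H$ is connected, the links form a connected graph on $K$. For a function $f:K\to\GF$, write $f(\ell)=f(x)+f(y)$.

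Let $U\subseteq K$ be an atom of $F_2$, and let $\ell$ be a link with exactly one end, $x$, in $U$. We claim that there is a function $f_{U,\ell}\in V$ such that
\begin{equation}\label{eq:f}
f_{U,\ell}(\ell)=1,\qquad f_{U,\ell}(\ell')=0\ \text{ for every link $\ell'$ with no end in $U$}.
\end{equation}
Take a strategy $\tau_1$ that matches $U$. Along a path that defines $\ell$, its signal changes exactly once. A path that defines $\ell'$ avoids $U$, so the signal is constant along it. The indicator of $\{\omega\in K:\tau_1(\omega)=\tau_1(x)\}$ therefore satisfies \eqref{eq:f}.

By connectedness, we can list the atoms of $F_2$ in $K$ as $U_1,\dots,U_m$ so that, for each $j<m$, some link $\ell_j$ joins $U_j$ to a later atom. Any prescribed atom can be placed last: root a spanning tree at it and list the atoms by decreasing depth.

Put $f_j=f_{U_j,\ell_j}$. Then $f_j(\ell_j)=1$, and $f_i(\ell_j)=0$ for $i<j$. So the matrix $(f_i(\ell_j))_{i,j<m}$ is invertible, and the functions $1,f_1,\dots,f_{m-1}$ are linearly independent. As $\dim V\leq m$, they form a basis of $V$. This has two consequences.
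\begin{enumerate}
\item[(1)] If $f\in V$ and $f(\ell_j)=0$ for all $j<m$, then $f$ is constant.
\item[(2)] If both ends of a link $\ell$ lie in the same atom of $F_2$, then $f(\ell)=0$ for all $f\in V$. Indeed, by \eqref{eq:f}, this holds for the basis obtained from a listing in which that atom is last.
\end{enumerate}

Fix one listing. We show that $f_1(\ell)=\mathbf{1}_{U_1}(\ell)$ for every link $\ell$. If $\ell$ has no end in $U_1$, both sides vanish by \eqref{eq:f}. If it has both ends in $U_1$, both sides vanish by (2).

If $\ell$ has exactly one end in $U_1$, let $g=f_{U_1,\ell}$. The links $\ell_2,\dots,\ell_{m-1}$ have no end in $U_1$, so $g$ and $f_1$ both vanish on them. Since $g$ is not constant, (1) gives $g(\ell_1)=1=f_1(\ell_1)$. By (1) again, $g+f_1$ is constant. Hence $f_1(\ell)=g(\ell)=1$, as required.

The links connect $K$, so $f_1+\mathbf{1}_{U_1}$ is constant on $K$. Thus $U_1$ is an $F_1$-event as well as an $F_2$-event. But $U_1$ is a nonempty proper subset of $K$, which is an atom of the meet. This is a contradiction.
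\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

\begin{proof}
The shared atoms are exactly the atoms $K$ of the meet with $p_K=q_K=1$. Let $h$ be the number of remaining atoms of the meet. Proposition~\ref{prop:local} gives
\[
0\leq h\leq\sum_K(p_K-q_K)=d.
\]
By Theorem~\ref{thm:main} with $r=1$, the number of unshared atoms of $F_2$ is
\[
h+\sum_K(q_K-1)=h+|F_2|-|F_1\wedge F_2|\leq2d.
\]
The number of unshared atoms of $F_1$ exceeds this by exactly $d$, so it is at most $3d$.

For $d=0$, the bounds are attained by $F_1=F_2$. For $d\geq1$, use the operations from the proof of Theorem~\ref{thm:main}. Apply (a) once, and then apply (b) followed by (a), $d-1$ times. This places $d$ copies of Example~\ref{ex:basic} along one path. Then $|F_1|=3d$, $|F_2|=2d$, and no atom is shared.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
An unmatched $F_2$-event certifies that dominance fails, so the problem is in coNP by Observation~\ref{obs:tour}.

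For hardness, take a 3-CNF formula with variables $z_1,\dots,z_n$ and $m$ clauses. Every state will carry a label, which is $\lt$, $\lf$, or one of the $2n$ literals. The atoms of $F_2$ are the sets of states with the same label. The partition $F_1$ has atoms $P_0,\dots,P_m$ and $Q_0,\dots,Q_n$, and every state not assigned to one of these is a singleton of $F_1$. Create the following disjoint paths.
\begin{itemize}
\item For each clause $j$ and each literal $\lambda$ in it, a path of three states labelled $\lt,\lambda,\lt$. Its first state is in $P_{j-1}$ and its last is in $P_j$.
\item For each $i$ and each $\lambda\in\{z_i,\neg z_i\}$, a path of three states labelled $\lf,\lambda,\lf$. Its first state is in $Q_{i-1}$ and its last is in $Q_i$.
\item An edge $e^*$ between a state of $P_0$ labelled $\lt$ and a state of $Q_0$ labelled $\lf$.
\item An edge $e'$ between a state of $Q_n$ and a state $\omega^*$ of $P_m$, both labelled $\lf$.
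\end{itemize}
Call the paths of the first two kinds \emph{switches}. Arrange all the paths in a row. Join the end of each to the start of the next by a \emph{connector}, which is a path through three new states labelled $\lt,\lf,\lt$.

The resulting graph $H$ is a path with $O(n+m)$ states, so it arises from two players with a unique CKC. Once $\omega^*$ is removed, the label is constant on every atom of $F_1$, so $F_1$ refines $F_2$.

View an $F_2$-event $S$ as a set of labels. If it contains both or neither of $\lt$ and $\lf$, it is an $F_1$-event and is matched. Since $\delta(S)=\delta(\Omega\setminus S)$, it remains to consider events with $\lt\in S$ and $\lf\notin S$. For these, $\delta(S)$ contains $e^*$ but not $e'$. It contains at least two edges of each connector, and zero or two edges of each switch.

The interior states of switches and connectors are vertices of degree two in $H_1$. A cycle of $H_1$ that uses one edge of such a path therefore uses all its edges. So a cycle has exactly one edge in $\delta(S)$ if and only if it contains $e^*$, avoids the connectors, and uses only switches that are disjoint from $\delta(S)$.

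Without the connectors, $H_1$ is a ring through $P_0,\dots,P_m,Q_n,\dots,Q_0$. Consecutive $P$'s and consecutive $Q$'s are joined by parallel switches, and $e'$ and $e^*$ close the ring. A cycle through $e^*$ chooses one switch for each clause and one for each variable. A clause switch is disjoint from $\delta(S)$ when its literal is in $S$. A variable switch is disjoint from $\delta(S)$ when its literal is not in $S$.

By Observation~\ref{obs:tour}, $S$ is thus unmatched if and only if it contains a literal of every clause and does not contain both literals of any variable. Such an $S$ exists if and only if the formula is satisfiable. Hence Oracle~1 dominates Oracle~2 if and only if the formula is unsatisfiable.

Under the exponential time hypothesis, 3-SAT cannot be decided in time $2^{o(n+m)}$ \citep{IPZ}. The last assertion follows because $|\Omega|=O(n+m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

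\begin{proof}
Let $u$ be the number of unshared atoms of $F_2$. We first decide dominance in time $2^uL^{O(1)}$, for any number of CKCs.

Let $\Omega^*$ be the set of states outside the shared atoms. It is both an $F_1$-event and an $F_2$-event. If it is empty, then $F_1=F_2$ and dominance holds, so assume that it is not. A \emph{region} is the set of states in a component of the subgraph of $H_1$ induced by the shared atoms. Define a graph $H^*$ on $\Omega^*$ by joining two distinct states if they are adjacent in $H$, or if they both have $H$-neighbours in the same region. Tours of $H^*$ are defined using the atoms of $F_1$ in $\Omega^*$.

\medskip\noindent\emph{Claim.} Some tour of $H$ crosses some $F_2$-event exactly once if and only if some tour of $H^*$ crosses some $F_2$-event contained in $\Omega^*$ exactly once.

\medskip
Suppose that a tour of $H$ crosses the $F_2$-event $S$ exactly once. The states $y_t$ and $x_{t+1}$ are either both in $\Omega^*$ or in the same shared atom. In the latter case they are on the same side of $S$. A tour that avoids $\Omega^*$ thus crosses $S$ an even number of times, so our tour meets $\Omega^*$.

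It therefore splits into steps inside $\Omega^*$ and excursions. An excursion is a run of steps from some $x\in\Omega^*$ to some $y\in\Omega^*$ whose other states lie outside $\Omega^*$, and hence in a single region. Replace each excursion by the step $(x,y)$ of $H^*$. This step crosses $S$ if and only if the excursion crosses $S$ an odd number of times. The result is a tour of $H^*$ that crosses $S\cap\Omega^*$ exactly once.

Conversely, suppose that a tour of $H^*$ crosses the $F_2$-event $S\subseteq\Omega^*$ exactly once, and choose such a tour with the fewest steps. To each of its steps that is not a step of $H$, assign a region in which both of its states have neighbours.

No region is assigned twice. Otherwise, write the tour as $(x,y),R,(x',y'),R'$, where the two displayed steps are assigned the same region and $R,R'$ are possibly empty runs of steps. Then $(x',y)$ and $(x,y')$ are steps of $H^*$, so
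\[
R,(x',y)\qquad\text{and}\qquad R',(x,y')
\]
are two shorter tours. The two new steps involve the same four states as the two old ones, so the total number of crossings remains odd. Each new tour has at most two crossings: at most one in its run and one in its new step. One of them therefore has exactly one crossing, contrary to minimality.

Now enlarge $S$ to an $F_2$-event $S'$ by adding each region that is assigned to a step $(x,y)$ with $x\in S$. Replace each step $(x,y)$ that has an assigned region by an excursion from $x$ to $y$ through that region. The whole region is on the same side of $S'$ as $x$. So only the last step of the excursion can cross $S'$, and it does so exactly when $(x,y)$ crosses $S$. We obtain a tour of $H$ that crosses $S'$ exactly once, which proves the claim.

\medskip
The proof of Observation~\ref{obs:tour} applies to any graph, and in particular to $H^*$. By the claim and \eqref{eq:LLW}, dominance is decided by testing in $H^*$ each of the $2^u$ many $F_2$-events contained in $\Omega^*$. Each test takes polynomial time.

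It remains to bound $u$. With a unique CKC, dominance implies $u\leq2d$ by Theorem~\ref{thm:stability}. With $r$ CKCs, note that every atom $K$ of the meet that is not shared satisfies $q_K\leq2(q_K-1)+(p_K-1)$. In the notation of Theorem~\ref{thm:main}, dominance gives $q-c\leq d+2(r-1)$, and therefore
\[
u\leq2(q-c)+(p-c)=3(q-c)+d\leq4d+6(r-1).
\]
The algorithm computes $u$ and reports that dominance fails if the applicable bound is violated. Otherwise it runs the $2^u$ tests.
\end{proof}

\end{document}
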